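# Few Split Cuts Certify the Held–Karp Bound on the Capacity of a Railway Track

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cutting planes for the Periodic Event Scheduling Problem (PESP) on a single track, that is, for $n$ trains with pairwise headway constraints. The standard integer program is a big-M model with a very weak relaxation. We prove that split cuts on this model simulate branch-and-bound on the subtour formulation of the traveling salesman problem. If variable branching with $N$ leaves shows that every tour through the trains is longer than the period, then $O(n^3N)$ split cuts prove the PESP model infeasible, without branching or new variables. In particular, $O(n^3)$ cuts exclude any given period below the Held–Karp bound. On some instances, the cuts are exponentially more efficient than every such tree.

Cuts of large rank are essential. Even for equal headways, branching on arbitrary split disjunctions of the offset variables needs $2^{\lfloor (n-1)/(4r+2)\rfloor}$ leaves after the entire $r$-th split closure has been added at the root.

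## 1 Introduction

Integer programming has produced periodic timetables that run in daily service [12]. The underlying model is the PESP of Serafini and Ukovich [19]. Its LP relaxation is weak, and much work has gone into valid inequalities.

Liebchen and Swarat [13] began the study of its Chvátal closures. They found an instance on two events whose Chvátal rank grows linearly with the period time $T$. They also introduced the multi-circuit cuts, which lie in the second closure and involve only the offset variables. They closed by asking which of these cuts are helpful, and whether other closures contain useful ones. Later, Lindner and Masing [14] described the first mixed-integer split closure by flip inequalities.

We address these questions for the most basic capacity problem in railways: do $n$ trains fit on one track within one period? With sequence-dependent headways, this contains the metric asymmetric traveling salesman problem. That problem has the strong subtour formulation [7], whose LP value is the Held–Karp bound [11]. Its variables say which train *immediately* follows which. The PESP has no such variables, so the subtour constraints cannot even be written down in it.

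Nevertheless, split cuts on the PESP model reproduce the Held–Karp bound, and any variable-branching tree built on it, with polynomial overhead. This is our main result (Theorem 4 in Section 6). Section 7 shows that the reverse simulation fails by an exponential factor.

In Sections 4 and 5 we show how much the choice of cuts matters. Let all headways equal $h$, and let $T=nh-1$. Proving this instance infeasible takes the following effort.

| Method | Effort |
|---|---|
| Branching on split disjunctions of the offsets | at least $(n-1)!$ leaves |
| The same, from the $r$-th split closure | at least $2^{\lfloor (n-1)/(4r+2)\rfloor}$ leaves |
| Chvátal cuts of any rank | more than $\min\{\frac{h-1}{n-1},(n-1)!-2\}$ cuts, at most $2h\binom n3$ |
| Split cuts of any rank | at most $2\binom n3$ cuts |

Exponential gaps between cutting and branching are known. Basu et al. [1] compare the two methods within one formulation, and Dadush and Tiwari [6] and Gläser and Pfetsch [8] give compact programs that are hard for general branching. Our simulation passes from a strong formulation to a weak one, and we know of no earlier polynomial derivation of these capacity bounds from the big-M model. Our elimination order is the one in Stålmarck's resolution proof of the ordering principle [20]. Gouveia and Pires [9] related precedence variables to subtour constraints, in formulations that also contain successor variables.

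## 2 An IP for a Single Track

A *track* consists of trains $1,\dots,n$ with $n\ge3$, positive integer headways $h_{ij}$ for $i\ne j$, and a positive integer period $T$. Its constraint graph has an arc $(i,j)$ with bounds $[h_{ij},T-h_{ji}]$ for every $i<j$. The variables are event times $\pi_i$ and offsets $p_{ij}$ for $i<j$. Put $p_{ji}:=1-p_{ij}$. The LP relaxation $P$ is given by

$$x_{ij}:=\pi_j-\pi_i+Tp_{ij}\ \ge\ h_{ij}\qquad(i\ne j).\tag{1}$$

Note that $x_{ij}+x_{ji}=T$. As in [13], all variables are integer and have no explicit bounds. Any cut derived from (1) remains valid in a network that contains the track.

With the convention $p_{kk}:=1$, define for all $i,k,j$

$$b_{ikj}:=p_{ij}+p_{ki}-p_{kj}.$$

In a feasible timetable and for $i\neq j$, this indicates whether $k$ departs in the half-open time interval from $i$ to the next departure of $j$. In particular, $b_{iij}=1$ and $b_{ijj}=0$. Also, $b_{iki}=1$. The number of trains strictly between $i$ and $j$ is

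$$g_{ij}:=\sum_{k\ne i}b_{ikj}.$$

**Lemma 1.** *For distinct $i,m,j$ and any $k$, the following hold identically:*

$$x_{im}+x_{mj}=x_{ij}+T(1-b_{imj}),\tag{2}$$

$$b_{ikm}+b_{mkj}=b_{ikj}+(1-b_{imj}),\tag{3}$$

$$b_{ikj}+b_{jki}=1,\qquad b_{ijm}=b_{mij}=1-b_{imj}.\tag{4}$$

*Proof.* We have $p_{im}+p_{mj}-p_{ij}=1-b_{imj}$, and all other terms in (2) and (3) telescope. The first identity in (4) is $p_{ij}+p_{ji}=1$. The others are (3) for $k=j$ and $k=i$. □

## 3 Cuts and Closures

Let $R$ be a polyhedron in the variables $z=(\pi,p)$, and let $c$ be an integer vector. If $c^{\mathsf T}z\le\delta$ is valid for $R$, then $c^{\mathsf T}z\le\lfloor\delta\rfloor$ is a *Chvátal cut*. A *split* is a disjunction

$$c^{\mathsf T}z\le\delta\quad\text{or}\quad c^{\mathsf T}z\ge\delta+1,\qquad\delta\in\mathbb Z.$$

A *split cut* [3] is an inequality valid for the part of $R$ on each side of a split. An *offset split* is a split that involves only $p$. Its cuts may involve $\pi$, and they remain valid if the event times are continuous.

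A *refutation* is a sequence of cuts, each derived from $P$ and the preceding cuts, that ends in the empty polyhedron. An *offset tree* for $R$ is a branching tree on offset splits such that no point of $R$ satisfies all branching decisions leading to any one leaf.

Adding all split cuts at once gives the split closure. Let $P^{[r]}$ be the $r$-th split closure of $P$, with splits on all variables. It is contained in the $r$-th Chvátal closure. Thus $P^{[2]}$ satisfies all multi-circuit and reversed-arc cuts of [13]. By [14], it also satisfies all change-cycle and flip inequalities.

On a track, Odijk's cycle inequalities [16] are the Chvátal cuts

$$p(C)\ge\lceil h(C)/T\rceil,\tag{5}$$

obtained by summing (1) along a directed circuit $C$. Throughout, let

$$K:=2\binom n3$$

be the number of directed triangles. For distinct $i,k,j$ we have $b_{ikj}=p_{ij}+p_{jk}+p_{ki}-1$. Hence the $K$ cycle inequalities of the triangles, together with (4), imply

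$$0\le b_{ikj}\le1\qquad\text{for all }i,k,j.\tag{6}$$

## 4 Lower Bounds for Equal Headways

Call a track *uniform* if all headways equal $h$ and $(n-1)h\le T<nh$. It is infeasible, because it carries one train too many.

For a linear order $\sigma$ of the trains that starts with train 1, set $p^\sigma_{ij}=0$ if $i$ precedes $j$, and $p^\sigma_{ij}=1$ otherwise. There are $(n-1)!$ such *order vectors*. Every directed circuit $C$ has $p^\sigma(C)\ge1$. Among the Hamiltonian circuits, equality holds only for the one that follows $\sigma$.

On a uniform track, $p^\sigma$ therefore violates exactly one cycle inequality. Any infeasibility proof from cycle inequalities alone, for instance by iterated multi-circuit cuts, must use all $(n-1)!$ Hamiltonian ones. For stronger methods we use midpoints, as in [2].

**Lemma 2.** *Let all headways equal $h'$, where $(n-1)h'\le T$. Then the midpoint $p$ of any two distinct order vectors extends to a real solution $(\pi,p)$ of (1).*

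*Proof.* For fixed $p$, system (1) consists of difference constraints. It is solvable if and only if $Tp(C)\ge h'|C|$ for every directed circuit $C$. If $|C|<n$, this follows from $p(C)\ge1$. If $|C|=n$, then $p(C)\ge\frac32$, and $\frac32(n-1)\ge n$. □

**Theorem 1.** *On a uniform track, every offset tree for $P$ has at least $(n-1)!$ leaves. Every offset tree for $P^{[r]}$ has at least $2^{\lfloor(n-1)/(4r+2)\rfloor}$ leaves.*

*Proof.* Every order vector satisfies the branching decisions of some leaf. If two share a leaf, their midpoint satisfies these decisions too. Lemma 2 now gives the first claim.

For the second, we may assume $n\ge4r+3$. We construct points of $P^{[r]}$ by a parity argument in the spirit of [4].

*The points.* Fix an order $\sigma$ and a block $B$ of $4r+2$ consecutive trains. Distribute the $n-1$ time slots $0,h,\dots,(n-2)h$ in the order $\sigma$. Each train outside $B$ departs at a slot of its own, and $B$ as a whole receives $4r+1$ slots. Let $\theta$ be the middle slot of $B$.

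A *state of depth* $t\le2r$ places distinct trains $k_1,\dots,k_t\in B$ at times $\pi_{k_s}=\theta\pm sh$, with arbitrary signs. The remaining, *unplaced*, trains of $B$ have time $\theta$. Set $p_{ij}=\frac12$ if $i,j\in B$ and at least one of them is unplaced. For all other pairs, set $p_{ij}=0$ if $\pi_i<\pi_j$, and $p_{ij}=1$ otherwise.

Every state lies in $P$. A pair with an integer offset occupies two distinct slots, so it satisfies (1). A pair with offset $\frac12$ has $x_{ij}\ge T/2-2rh\ge h$. Moreover, for any unplaced train $j$, a state of depth less than $2r$ is the midpoint of the two states that place $j$ next.

*The points survive.* We show by induction on $\ell$ that every state $z$ of depth at most $2(r-\ell)$ lies in $P^{[\ell]}$. Let $\ell\ge1$, and let $c$ be an integer vector. It suffices to write $z$ as an average of states, at most two levels deeper, on which $c$ takes integer values.

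Call a pair *odd* if the coefficient of its offset in $c$ is odd. All event times are integer. So $c^{\mathsf T}z$ is an integer exactly when the number of odd pairs with offset $\frac12$ is even. In that case $z$ itself will do. Suppose that the number is odd.

- If some unplaced train $j$ forms an odd number of odd pairs with the placed trains, place $j$.
- Otherwise, two unplaced trains $i,j$ form an odd pair. Place $i$, which keeps the parity, and then $j$, which changes it.

In both cases, $c$ takes integer values on all resulting states. This completes the induction.

*Counting leaves.* Take $q=\lfloor(n-1)/(4r+2)\rfloor$ disjoint blocks in the order $1,\dots,n$, none containing train 1. Reversing any subset of the blocks gives $2^q$ orders. Two distinct such orders $\sigma,\tau$ traverse some block $B$ in opposite directions. The states of depth zero for $(\sigma,B)$ and $(\tau,B)$ lie in $P^{[r]}$. So does their midpoint, whose offset vector is $\frac12(p^\sigma+p^\tau)$. Hence $p^\sigma$ and $p^\tau$ belong to different leaves. □

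An offset tree of polynomial size therefore requires $r=\Omega(n/\log n)$. Next we consider Chvátal cuts of unrestricted rank. The slow progress observed on two events in [13] also affects refutations.

**Theorem 2.** *On the uniform track with $T=nh-1$, every refutation by Chvátal cuts has more than $\min\{\frac{h-1}{n-1},(n-1)!-2\}$ cuts.*

*Proof.* Consider a sequence of $L$ cuts, where $L$ is at most this minimum. Let $P_k$ be the polyhedron after $k$ cuts. Let $R_k$ be defined by (1) with headways $h+k$, together with those of the first $k$ cuts that involve only offsets.

We claim that $R_k\subseteq P_k$. This holds for $k=0$, and it is clearly preserved by a cut on offsets alone. Suppose that cut $k+1$ rounds $c^{\mathsf T}z\le\delta$ and has a nonzero coefficient at $\pi_j$. Let $z\in R_{k+1}$. Changing $\pi_j$ by $\pm1$ gives two points of $R_k\subseteq P_k$. Thus $c^{\mathsf T}z\le\delta-1$, and $z$ satisfies the cut. This proves the claim.

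Call an order vector *alive* while it satisfies all cuts so far that involve only offsets. Since $(n-1)(h+L)\le T$, Lemma 2 shows that the midpoint of two vectors alive after $k$ cuts extends to a point of $R_k$. Hence the next cut cannot remove both: both would have value at least $\lfloor\delta\rfloor+1>\delta$, and so would that point. At least two vectors are therefore alive at the end, and $P_L\supseteq R_L\ne\emptyset$. □

For $h=n!$, the input has polynomial length and at least $(n-1)!-1$ Chvátal cuts are needed.

## 5 Short Derivations of Valid Inequalities

We now process the trains one at a time. When train $m$ is processed, we split on whether it runs between $i$ and $j$. The event times let us record the outcome of both cases in one inequality.

### 5.1 Occupation Cuts

Suppose that train $i$ occupies the track for an integer time $d_i\ge0$, in the sense that $h_{ij}\ge d_i$ for all $j\neq i$. For $0\le m\le n$, consider the *occupation cut*

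$$I_m(i,j):\qquad x_{ij}\ \ge\ d_i+\sum_{k\le m,\ k\ne i}d_kb_{ikj}.$$

These are periodic versions of the familiar inequalities of the linear-ordering formulation in machine scheduling [17]. Our concern is the length of their derivation. Clearly $I_0(i,j)$ follows from (1), and $I_m(i,j)$ equals $I_{m-1}(i,j)$ if $m\in\{i,j\}$.

**Theorem 3.** *Let $i,m,j$ be distinct, and let $d_1+\dots+d_m\le T$. Then $I_m(i,j)$ follows from $I_{m-1}(i,j)$, $I_{m-1}(i,m)$ and $I_{m-1}(m,j)$ by one offset split cut. It also follows from them by $d_m$ Chvátal cuts.*

*Proof.* Write $I_m(i,j)$ as $f\ge0$. Put $b=b_{imj}$ and $D=T-(d_1+\dots+d_m)\ge0$. Then $I_{m-1}(i,j)$ reads

$$f+d_mb\ge0.\tag{7}$$

By Lemma 1, the sum of the other two inequalities is

$$x_{ij}+T(1-b)\ \ge\ d_i+d_m+\sum_{k<m,\,k\ne i}d_kb_{ikj}+(1-b)\sum_{k<m}d_k,$$

that is,

$$f+D(1-b)\ge0.\tag{8}$$

If $b\le0$, then (7) gives $f\ge0$. If $b\ge1$, then (8) does. This proves the first claim.

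For the second, suppose that $f+tb\ge0$ has been derived for an integer $t\ge1$. Take its convex combination with (8), giving (8) the weight $1/(t+D)$. This yields

$$f+(t-1)b\ \ge\ -\frac{D}{t+D}\ >\ -1.$$

The left side has integer coefficients and an integer constant term, so rounding gives $f+(t-1)b\ge0$. Starting from (7), we reach $f\ge0$ in $d_m$ steps. □

**Corollary 1.** *A uniform track has a refutation by $K$ offset split cuts, and one by $hK$ Chvátal cuts. The least $r$ with $P^{[r]}=\emptyset$ satisfies $\lfloor(n-3)/4\rfloor<r\le n-2$.*

*Proof.* Take $d_i=h$. For $m=1,\dots,n-2$, derive $I_m(i,j)$ for all distinct $i,j>m$. These are $K$ inequalities, obtained in $n-2$ rounds. By (4), the sum of $I_{n-2}(n-1,n)$ and $I_{n-2}(n,n-1)$ is $T\ge nh$, a contradiction. The lower bound on $r$ follows from Theorem 1. □

Theorem 3 also applies to non-periodic scheduling. Consider $n$ jobs with positive integer lengths $d_j$ on one machine, and an integer horizon $T\ge\sum_j d_j$. Manne's big-M model [15] consists of (1) with $h_{ij}=d_i$, binary $p$, and $0\le\pi_j\le T-d_j$.

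**Corollary 2.** *There are at most $n^3$ offset split cuts after which the LP relaxation of this model gives the optimum value of $\min\sum_j w_j\pi_j$, simultaneously for all $w\ge0$.*

*Proof.* Add a dummy train $0$ with $d_0=0$, $\pi_0=0$ and $p_{0j}=0$ for $j\ge1$. The bounds on $\pi$ become $I_0(0,j)$ and $I_0(j,0)$. The proof of Theorem 3 does not need positive headways. So at most $n^3$ cuts give all $I_n(0,j)$, that is, $\pi_j\ge\sum_{k\ne j}d_kp_{jk}$. For every set $S$ of jobs, it follows that

$$\sum_{j\in S}d_j\pi_j\ \ge\ \sum_{j,k\in S,\ j<k}d_jd_k.$$

By Queyranne's theorem [18], these inequalities describe the convex hull of the feasible start-time vectors when there is no horizon. Some optimal schedule has no idle time, and so it fits into the horizon. □

### 5.2 Virtual Timetables

Sequence-dependent headways require a more flexible bound on $x_{ij}$. A *virtual timetable of period* $\Lambda$ is a family

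$$F_{ij}=\varphi_j(p)-\varphi_i(p)+\Lambda p_{ij}\qquad(i\ne j),$$

where the $\varphi_j$ are affine functions of the offsets. Like $x$, it satisfies $F_{ij}+F_{ji}=\Lambda$ and identity (2), with $\Lambda$ in place of $T$.

If $x_{ij}\ge F_{ij}$ holds whenever $j$ immediately follows $i$, then summing around the period gives $T\ge\Lambda$. The next lemma carries out this summation without knowing the order of the trains. The term $\gamma$ will account for branching decisions, and may be taken as zero on a first reading.

**Lemma 3.** *Let $R\subseteq P$ be a polyhedron satisfying (6), and let $F$ be a virtual timetable of period $\Lambda$. Let $M\ge0$, and let $\gamma$ be an affine function that is nonnegative on $R$. Suppose that*

$$x_{ij}-F_{ij}+M(g_{ij}+\gamma)\ge0\qquad(i\ne j)\tag{9}$$

*is valid for $R$. Then $K$ offset split cuts make $2^{n-1}M\gamma\ge\Lambda-T$ valid.*

*Proof.* For $0\le m\le n-2$ and distinct $i,j>m$, consider

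$$E_m(i,j):\qquad x_{ij}-F_{ij}+M\sum_{k>m,\ k\ne i}b_{ikj}+2^mM\gamma\ \ge\ 0.$$

For $m=0$, this is (9). We derive $E_m(i,j)$ from the inequalities $E_{m-1}$ by the split $b_{imj}\le0$ or $b_{imj}\ge1$. By (6), its two sides are $b_{imj}=0$ and $b_{imj}=1$.

If $b_{imj}=0$, then $E_{m-1}(i,j)$ and $\gamma\ge0$ imply $E_m(i,j)$.

If $b_{imj}=1$, add $E_{m-1}(i,m)$ and $E_{m-1}(m,j)$. By (2), the terms $x-F$ add up to $x_{ij}-F_{ij}$. By (3), the two sums add up to

$$\Big(\sum_{k\ge m}b_{ikm}-1\Big)+\Big(\sum_{k\ge m}b_{mkj}-1\Big)=\sum_{k\ge m}b_{ikj}-2=\sum_{k>m,\ k\ne i}b_{ikj},$$

where the last step uses $b_{iij}=b_{imj}=1$. The result is $E_m(i,j)$.

This takes $K$ cuts in total. In $E_{n-2}(n-1,n)$ and $E_{n-2}(n,n-1)$, the sums vanish. Adding these two inequalities gives $T-\Lambda+2^{n-1}M\gamma\ge0$. □

## 6 Tracks with Arbitrary Headways

For a set $Z$ of forbidden ordered pairs, let $\mathrm{HK}(Z)$ be the value of the subtour LP

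$$\begin{array}{lll}\min&\sum_{i\ne j}h_{ij}y_{ij}\\ \text{s.t.}&\sum_jy_{ij}=1,\quad\sum_jy_{ji}-\sum_jy_{ij}=0&\text{for all }i,\\ &\sum_{i\in S,\,j\notin S}y_{ij}\ge1&\text{for }\emptyset\ne S\subsetneq\{1,\dots,n\},\\ &y\ge0,\quad y_{ij}=0\ \text{ for }(i,j)\in Z.\end{array}\tag{10}$$

The value is $+\infty$ if (10) is infeasible. The Held–Karp bound is $\mathrm{HK}(\emptyset)$.

Branching on $y_{ij}$ creates two children. The child $y_{ij}=0$ adds $(i,j)$ to $Z$. The child $y_{ij}=1$ adds all $(i,l)$ with $l\ne j$. A *Held–Karp tree* is such a tree with $Z=\emptyset$ at the root and $\mathrm{HK}(Z)>T$ at every leaf. It certifies that all tours are longer than $T$, which makes the track infeasible.

If the headways satisfy the triangle inequality, then a tour of length at most $T$ yields a feasible timetable. In that case every infeasible track has a Held–Karp tree.

The key step is to turn a dual solution of (10) into a virtual timetable. Brackets denote the $0/1$ value of a condition.

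**Lemma 4.** *If $\mathrm{HK}(Z)>T$, then there are a virtual timetable $F$ of period $\Lambda>T$, a number $W\ge0$, and numbers $a_{ij}$ with $a_{ij}\le h_{ij}$ for $(i,j)\notin Z$, such that (6) implies*

$$F_{ij}\le a_{ij}+Wg_{ij}\qquad(i\ne j).$$

*Proof.* The zero vector is feasible for the dual of (10). By LP duality, there are real numbers $u_i,\mu_i$ and $w_S\ge0$ with

$$\Lambda:=\sum_iu_i+\sum_Sw_S>T,$$

such that

$$a_{ij}:=u_i+\mu_j-\mu_i+\sum_Sw_S\,[i\in S,\ j\notin S]$$

is at most $h_{ij}$ for $(i,j)\notin Z$.

For each $S$, choose $s\in S$ and $t\notin S$, and put

$$F^S_{ij}:=[j\notin S]\,b_{tsj}-[i\notin S]\,b_{tsi}+b_{itj}.$$

For fixed $k$, the family $(b_{ikj})_{i\ne j}$ is a virtual timetable of period 1, with $\varphi_j=-p_{kj}$. Hence $F^S$ is a virtual timetable of period 1 as well. We claim that (6) implies

$$F^S_{ij}\le[i\in S,\ j\notin S]+g_{ij}.\tag{11}$$

If $i\in S$, then $t\ne i$, and so $b_{itj}\le g_{ij}$. Together with $b_{tsj}\le1$, this gives (11). If $i\notin S$, then $s\ne i$, and

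$$F^S_{ij}\le b_{tsj}-b_{tsi}+b_{itj}=p_{ij}+p_{si}-p_{sj}=b_{isj}\le g_{ij}.$$

Now set

$$F_{ij}:=\mu_j-\mu_i+\sum_ku_kb_{ikj}+\sum_Sw_SF^S_{ij}.$$

This is a virtual timetable of period $\Lambda$. We have $\sum_ku_kb_{ikj}\le u_i+g_{ij}\max_k|u_k|$. By (11), the lemma holds with $W=\max_k|u_k|+\sum_Sw_S$. □

**Theorem 4.** *If a track has a Held–Karp tree with $N$ leaves, then $P$ has a refutation by at most $K+N(K+1)$ offset split cuts. Given the tree, the cuts can be computed in time polynomial in $N$ and the input length. In particular, $O(n^3)$ cuts suffice if $T$ is below the Held–Karp bound.*

*Proof.* First derive (6) by $K$ cuts. From then on, all $g_{ij}$ are nonnegative.

For a node of the tree, let $Z$ be its forbidden set. Let $\gamma$ be the sum of $g_{ij}$ over the decisions $y_{ij}=1$ on its path from the root. Then $\gamma$ is nonnegative, and it is an affine function of the offsets with integer coefficients. We prove the following by induction over the tree.

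*Claim.* Suppose that

$$g_{ij}+\gamma\ge1\qquad\text{for all }(i,j)\in Z\tag{12}$$

is valid for the current polyhedron. Then $\gamma\ge1$ can be derived with $K+1$ cuts per leaf in the subtree of the node.

At a leaf, apply Lemma 4 and put $M=W+\max_{i\neq j}|a_{ij}|$. For $(i,j)\notin Z$ we have $x_{ij}\ge h_{ij}\ge a_{ij}$, and (9) follows. For $(i,j)\in Z$, inequality (12) gives

$$F_{ij}\le|a_{ij}|(g_{ij}+\gamma)+Wg_{ij}\le M(g_{ij}+\gamma),$$

and (9) follows from $x_{ij}\ge0$. By Lemma 3 and $\Lambda>T$, after $K$ cuts no point with $\gamma\le0$ remains. One more split cut gives $\gamma\ge1$.

Now let the node branch on $y_{ij}$. We treat the child $y_{ij}=1$ first. Its function is $\gamma+g_{ij}$. Its old forbidden pairs satisfy its condition (12) because $g_{ij}\ge0$. Its new ones do so because, by (4),

$$g_{il}+g_{ij}\ge b_{ijl}+b_{ilj}=1\qquad(l\ne i,j).$$

By induction we derive $\gamma+g_{ij}\ge1$. This is exactly the additional inequality that (12) requires for the child $y_{ij}=0$, whose function is $\gamma$. Induction on that child gives $\gamma\ge1$ and proves the claim.

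At the root, $Z=\emptyset$ and $\gamma=0$, so we obtain $0\ge1$.

The constraints of (10) can be separated by minimum cut computations. Hence the dual solutions in Lemma 4 can be found in polynomial time, with polynomial support and encoding length [10]. All cuts are given by explicit formulas in these data. □

In railway practice, headways often depend only on a few train types. Under the triangle inequality, every infeasible instance of this kind has a short refutation. We use the connectivity argument for the many-visits traveling salesman problem [5].

**Corollary 3.** *Suppose that the headways satisfy the triangle inequality and depend only on the types of the two trains. If there are $\kappa$ types and the track is infeasible, then $O(n^{2\kappa+1})$ offset split cuts refute it.*

*Proof.* We build a Held–Karp tree. The arcs fixed to one define an undirected graph on the types. While this graph is disconnected, let $S$ be the set of trains in one component. Branch on the arcs leaving $S$, one after another, until one is fixed to one. If all are fixed to zero, then (10) is infeasible. There are at most $\kappa-1$ such stages on a path, so the tree has at most $n^{2(\kappa-1)}$ leaves.

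Consider a leaf at which the types are connected and (10) is feasible. Without the subtour constraints, (10) is an assignment problem. So there is a cycle cover of cost at most $\mathrm{HK}(Z)$ that contains the arcs fixed to one.

If two of its cycles contain trains of the same type, exchange the successors of these trains. This merges the cycles and preserves the multiset of type pairs on the arcs. It therefore preserves the cost and the connectivity of the types. Repeating the exchange ends in a tour, which is longer than $T$. Thus $\mathrm{HK}(Z)>T$, and Theorem 4 applies. □

## 7 Tracks Built from Rings

We finally show that Theorem 4 has no converse. We use the standard device of repeating a small instance that has an integrality gap.

Let $q\ge2$ and $T=24q-1$. On a ring with positions $\mathbb Z_{2q}$, put one train $v_t$ at position $2t$, and three trains with labels $2,3,4$ at position $2t+1$. Each $v_t$ has label 1, and $v_q=v_0$. Let $\rho_{ij}\in\{0,\dots,2q-1\}$ be the forward distance from $i$ to $j$.

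*Segment* $t$ consists of the arcs from $v_t$ to the next three trains, the arcs among these three, and the arcs from them to $v_{t+1}$. Set $h_{ij}=8\rho_{ij}+e_{ij}$. On a segment arc, $e_{ij}$ is $2$, $1$ or $4$ if the label increases by $1$, $2$ or $3$ modulo 4, respectively. On all other arcs, $e_{ij}=0$.

Of the six paths from $v_t$ to $v_{t+1}$ through all three trains, five have length 24. The sixth, with label sequence $1,4,3,2,1$, has length 32.

**Theorem 5.** *This track on $n=4q$ trains has a refutation by $O(n)$ offset split cuts. Every Held–Karp tree for it has at least $(5/4)^q$ leaves.*

*Proof.* Trains at distinct positions satisfy $8\rho_{ij}\le x_{ij}\le8\rho_{ij}+8q-1$. Let $i,k,j$ have distinct positions, in this cyclic order. Then (2) gives $T(1-b_{ikj})\le16q-2<T$. So $b_{ikj}\ge1$ is a Chvátal cut, and (6) turns it into an equation.

Derive (6) on the five trains of segment $t$, and derive $b_{v_tkv_{t+1}}=1$ for its three inner trains $k$. Let $\beta_1,\beta_2,\beta_3$ be the forms $b_{v_tkl}$ for the three pairs $k<l$ of inner trains. Suppose that they take integer values. By (2), $b_{v_tkl}=1$ implies $x_{v_tl}=x_{v_tk}+x_{kl}>x_{v_tk}$. So these values order the inner trains, and $x_{v_tv_{t+1}}$ is the sum of $x$ along one of the six paths. Hence $f:=x_{v_tv_{t+1}}-24\ge0$.

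Since $f$ is bounded on $P$, LP duality gives an $M$ such that

$$f+M\Big(\sum_{s\in J}\beta_s+\sum_{s\notin J}(1-\beta_s)\Big)\ge0$$

is valid for every $J\subseteq\{1,2,3\}$. Splitting on $\beta_1,\beta_2,\beta_3$ in turn merges these eight inequalities into $f\ge0$ with $4+2+1$ cuts.

Finally, derive $b_{v_0v_tv_{t+1}}=1$ for $1\le t\le q-2$. By (2), we get $T=\sum_tx_{v_tv_{t+1}}\ge24q$, a contradiction. We have used $O(q)$ cuts.

For the lower bound, consider the $5^q$ tours that take a path of length 24 in every segment. Each belongs to one leaf. Suppose that the tours of some leaf realize all five paths in segment $t$.

Let $y^*$ give weight $\frac12$ to the eight arcs of this segment whose label increases by 1 or 2, and weight zero to its other four arcs. It is a unit flow from $v_t$ to $v_{t+1}$ of cost 22. It sends exactly one unit through each inner train, and at least one unit out of every nonempty set of inner trains.

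Take a tour of the leaf and replace its path in segment $t$ by $y^*$. The result satisfies the degree equations. It also satisfies the subtour constraints. Indeed, a set that separates the trains $v_0,\dots,v_{q-1}$ is left by the unit flow of some segment. For any other set, flow conservation lets us pass to the complement and assume that it contains only inner trains.

Each of the eight arcs is used by one of the five paths, and each arc of the segment is avoided by one of them. So the result obeys all branching decisions of the leaf. Its cost is $24q-2<T$, a contradiction.

Thus the tours of a leaf realize at most four paths in each segment, and a leaf contains at most $4^q$ of the $5^q$ tours. □

## 8 Conclusions

On a single track, split cuts for the standard PESP model are as efficient as variable branching on the subtour formulation, up to a factor $O(n^3)$, and sometimes exponentially more efficient. The cuts that achieve this come in long chains and involve the event times. A bounded number of closures, followed by branching on offsets, cannot replace them.

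Two limits remain. Theorem 4 does not simulate further cuts in the successor variables, such as comb inequalities. Theorem 1 concerns closures taken at the root, and does not cover branching on event times or locally valid cuts that involve them. We also have not tested the cuts in a solver. Since they are explicit and valid in every network that contains the track, a test on congested corridors is the natural next step.
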